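# The Limits of the Combinatorial Algebraic Approach to Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many entries are needed to complete an $(n\times n)$-matrix of fixed rank $r\ge 3$ by algebraic elimination of bounded degree. We show that for random masks the answer is $n^{2-\Theta(1/r)}$, although $n\operatorname{polylog}n$ entries determine the matrix. Over every field, $n^{2-2/(r+1)}\log n$ entries suffice for elimination in degree $r+1$. With $n^{2-4/(r+1)}$ entries, any Gröbner basis or linearization method must reach degree $n^{\Omega(1)}$ before it finds a single missing entry. With $n\operatorname{polylog}n$ entries, it must reach degree $n/\operatorname{polylog}n$. The lower bounds are unconditional and follow from a combinatorial condition on the mask.

## 1. Introduction

Completing a low-rank matrix means solving a system of polynomial equations. Algorithms for this task fall into two groups.

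The first group uses optimization over the real numbers. An incoherent matrix of fixed rank is recovered from $n\operatorname{polylog}n$ random entries by nuclear norm minimization (Candès & Recht, 2009; Recht, 2011; Yan et al., 2026).

The second group manipulates the equations themselves. (Király & Tomioka, 2012) showed that identifiability of a generic matrix is a property of the mask. They proposed the $r$-closure algorithm, which repeatedly solves an $(r+1)$-minor with one unknown entry, and it outperformed the nuclear norm in their rank three experiments. (Király et al., 2015) extended the approach from minors to circuit polynomials. Such methods are exact, need no incoherence, and make sense over any field.

The identifiability theory has since become very strong. Every $O(r^3)$-connected mask determines a generic real matrix (Garamvölgyi et al., 2025), so $O(n\log n)$ random entries do. This leaves the algorithmic question: can higher degree relations or Gröbner bases bring the algebraic approach down to a similar number of entries? We show that they cannot.

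The standard model for these methods is the polynomial calculus (Clegg et al., 1996). Lower bounds for rank conditions in this model appear in (Galesi et al., 2023; Garlík et al., 2026). There the matrix is fully specified, and the hardness comes from a growing rank. Closest in spirit are the lower bounds for colouring random graphs of small average degree (Conneryd et al., 2023; 2025), which build on (Alekhnovich & Razborov, 2003). From that work we take the strategy of evaluating each monomial in a small closed subsystem. Its reduction step, based on substitutions and a monomial order, is replaced here by an exactness theorem. We know of no earlier superconstant degree bound for completion from random masks in fixed rank.

Our contributions are:

- A lower bound on the degree of algebraic completion in terms of the mask alone, and an exponential lower bound on the number of monomials (Theorem 2.14 and Corollary 2.15).
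- For random masks and fixed $r\ge3$, degree $n^{\Omega(1)}$ with $n^{2-\theta_r-\varepsilon}$ entries (Theorem 3.1), where
$$\theta_r=\frac1{\lfloor r/2\rfloor+1}+\frac1{\lceil r/2\rceil+1}<\frac4{r+1}.$$
- An algorithm of degree $r+1$ which succeeds with $n^{2-2/(r+1)}\log n$ random entries (Theorem 3.2).

We first explain the main ideas with an example. Let a generic matrix of rank two be observed on the mask

$$\begin{pmatrix}
1&1&1&1&0&0&0&0\\
1&1&0&0&1&1&0&0\\
1&1&0&0&0&0&1&1\\
0&0&1&1&1&1&0&0\\
0&0&1&1&0&0&1&1\\
0&0&0&0&1&1&1&1
\end{pmatrix}.$$

No $3$-minor has exactly one unknown entry, so $2$-closure is stuck. However, each of the four observed $(3\times2)$-blocks reveals a linear relation among three rows. The four relations together determine the column space, and with it the matrix. Elimination can thus combine local relations which are useless individually.

For a lower bound, it is therefore not enough that small parts of the mask leave the missing entries free. We must also exclude cancellations between relations from different parts. We do this by splitting the coordinate ring of each small closed part into a direct sum, with one summand for each closed subpart. These decompositions are compatible, so the local rings fit together into one vector space. To a computation of low degree, that space looks like the coordinate ring of a variety on which no missing entry is constant.

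## 2. Theory of Algebraic Completion

### 2.1. Algebraic Completion - a Derivation Problem

**Notations 2.1.** Let $\mathbb F$ be a field and $r\ge2$. A *mask* is a bipartite graph $G$ whose vertices are the rows and columns and whose edges are the observed positions. The *data* are values $A_{uv}\in\mathbb F$ on the edges. We assume that they are nonzero, as they are for a generic matrix. For a vertex set $Y$, we denote by $E(Y)$ the set of edges inside $Y$.

There are two usual ways to write down the equations.

**Definition 2.2.** The *minor system* has a variable $M_{uv}$ for every position. Its axioms are the $(r+1)$-minors of $M$ and the polynomials $M_{uv}-A_{uv}$ for the edges $uv$.

The *factor system* has a vector $x_v$ of $r$ variables for every vertex $v$. Its axioms are the polynomials
$$f_{uv}=x_u\cdot x_v-A_{uv}$$
for the edges $uv$.

**Definition 2.3.** A *derivation* is a finite sequence of polynomials, each of which is an axiom, a linear combination of earlier ones, or a variable times an earlier one. Its *degree* is the largest degree occurring, and its *size* is the number of distinct monomials occurring.

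In the factor system, the *width* of a monomial is the number of vertices whose variables it contains. The width of a derivation is the largest width of its monomials.

A derivation is *successful* if it contains $\varphi(M_{uv})$, respectively $\varphi(x_u\cdot x_v)$, for some unobserved position $uv$ and some nonzero univariate polynomial $\varphi$.

Success is a weak requirement. It suffices to narrow one missing entry down to finitely many values, or to show that there is no completion. Runs of Buchberger's algorithm and Gaussian elimination on Macaulay matrices are derivations, and so is $r$-closure.

**Problem 2.4.** *Given the mask, how large must the degree and size of a successful derivation be?*

A derivation remains one after extending the field. In Sections 2.2 and 2.3, we therefore take $\mathbb F$ to be algebraically closed.

### 2.2. Local Completions - an Algebraic Problem

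Fix positive integers $a,b$ with $a+b=r$. Put $k(v)=a$ for rows and $k(v)=b$ for columns.

**Definition 2.5.** A vertex $v\in Y$ is *light* in $Y$ if it has at most $k(v)$ neighbors in $Y$. We denote the set of light vertices by $\ell(Y)$. A set is *peelable* if each of its nonempty subsets has a light vertex.

A *tuple* is a nonempty set of at most $b$ rows or of at most $a$ columns. We denote by $U_Y$ the scheme of all $(z_v)_{v\in Y}$ which satisfy the equations $f_e$, $e\in E(Y)$, and for which the vectors of every tuple in $Y$ are linearly independent.

A tuple containing $v$ has at most $r-k(v)$ elements, and the neighbors of a light vertex form a tuple if there are any. We also have
$$\ell(Y)\cap X\subseteq\ell(X)\qquad\text{for }X\subseteq Y.\tag{1}$$

**Proposition 2.6.** *Let $Y$ be peelable.*

(i) *$U_Y$ is nonempty, smooth and irreducible of dimension $r|Y|-|E(Y)|$. For $v\in\ell(Y)$, the projection $U_Y\to U_{Y-v}$ is surjective.*

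(ii) *If $u,v\in Y$ lie on opposite sides and are not adjacent, then $x_u\cdot x_v$ is not constant on $U_Y$.*

*Proof.* (i) Let $v$ be light with $d$ neighbors. Their vectors are independent on $U_{Y-v}$, so the equations at $v$ define an affine bundle of rank $r-d$ over $U_{Y-v}$. The open subset $U_Y$ omits from each fiber finitely many linear subspaces of dimension at most $r-k(v)-1<r-d$. The claim follows by induction.

(ii) By surjectivity, we may delete light vertices other than $u,v$. So assume, by symmetry, that $v$ is light, and let $\Gamma$ be its set of neighbors. It suffices to find a point of $U_{Y-v}$ at which the vectors of $\Gamma+u$ are independent, since $x_u\cdot x_v$ varies in the fiber over such a point.

Build $Y-v$ by adding one light vertex at a time, and let $t$ be the last vertex of $\Gamma+u$ to be added. There are at most $k(v)=r-k(t)$ others, so their vectors are independent. The vector $z_t$ ranges over a dense subset of an affine space of dimension at least $k(v)$. Since the data are nonzero, this space either is $\mathbb F^r$ or misses the origin. In neither case is it contained in the span of the other vectors. Choose $z_t$ outside that span and extend by (i). □

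We next replace $U_Y$ by an affine open subset, chosen generically.

**Notations 2.7.** For each tuple $\tau$, let
$$g_\tau=\sum_{I\subseteq\{1,\dots,r\},\ |I|=|\tau|}c_{\tau,I}\det(x_{v,i})_{v\in\tau,\,i\in I},$$
where the $c_{\tau,I}$ are independent indeterminates. Put $K=\mathbb F(c)$, $g_Y=\prod_{\tau\subseteq Y}g_\tau$, and
$$R(Y)=K[x_Y][1/g_Y]\,/\,(f_e:e\in E(Y)).$$

For peelable $Y$, this is the coordinate ring of a dense open subset of $U_Y\times_{\mathbb F}K$. Hence it is a regular domain, and a polynomial over $\mathbb F$ is zero in $R(Y)$ exactly if it vanishes on $U_Y$. There are natural maps $R(X)\to R(Y)$ for $X\subseteq Y$.

We need two homological lemmas. Complexes are graded cohomologically, so Koszul complexes lie in degrees $\le0$. A *cube* on a finite set $S$ is a commutative diagram of complexes $D(J)$, $J\subseteq S$, with maps along inclusions. Its total complex $\operatorname{Tot}D$ is the iterated mapping cone, in which degree $i$ of $D(J)$ is placed in degree $i-|S\setminus J|$.

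The first lemma is a form of the acyclicity lemma of (Peskine & Szpiro, 1973). We write $\kappa(\mathfrak p)$ for the residue field at a prime $\mathfrak p$.

**Lemma 2.8.** *Let $D$ be a bounded complex of flat modules over a regular Noetherian ring. Suppose that $H^{-j}(D\otimes\kappa(\mathfrak p))\neq0$ implies $j\le\operatorname{ht}\mathfrak p$, for all $j$ and all primes $\mathfrak p$. Then $D$ has no cohomology in negative degrees.*

*Proof.* Let $i$ be least with $H^i(D)\ne0$, and let $\mathfrak p$ be an associated prime of this module, of height $h$. After localizing at $\mathfrak p$, resolve $\kappa(\mathfrak p)$ by the Koszul complex on $h$ regular parameters. This identifies $H^{i-h}(D\otimes\kappa(\mathfrak p))$ with the submodule of $H^i(D)_{\mathfrak p}$ annihilated by $\mathfrak p$, which is nonzero. Thus $h-i\le h$. □

The second is the usual mapping cone argument for monomial ideals.

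**Lemma 2.9.** *Consider a finite family of subsets of $S$. Let $C$ be the total complex of the cube which has a fixed field at each $J\subseteq S$ containing no member of the family, zero elsewhere, and identity maps between nonzero terms. If $H^{-i}(C)\ne0$, then there are members $\sigma_1,\dots,\sigma_i$, each containing an element outside all earlier ones.*

*Proof.* We use induction on the number of members. If there are none, $C$ is acyclic unless $S=\emptyset$, in which case $i=0$. If a member is empty, then $C=0$.

Otherwise, omit a member $\sigma$ to obtain a complex $C'$ which surjects onto $C$. The kernel $C''$ is the complex for the ground set $S\setminus\sigma$ and the sets $\sigma'\setminus\sigma$, where $\sigma'$ runs over the other members. The long exact sequence gives $H^{-i}(C')\ne0$ or $H^{-i+1}(C'')\ne0$. In the first case, induction applies directly. In the second, put $\sigma$ in front of the $i-1$ members obtained by induction. □

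We can now prove the central algebraic statement. The dimension count in its proof is related to those for orthogonal representations of graphs (Lovász et al., 1989; Conca & Welker, 2019).

**Theorem 2.10.** *Let $Y$ be peelable, $S=\ell(Y)$ and $B=Y\setminus S$. The complex*
$$0\to R(B)\to\cdots\to\bigoplus_{\{v,v'\}\subseteq S}R(Y-v-v')\to\bigoplus_{v\in S}R(Y-v)\to R(Y),$$
*with the usual alternating signs, is exact at every term before $R(Y)$.*

*Proof.* We must show that the total complex of the cube $T\mapsto R(B\cup T)$ has no negative cohomology. Put $E_S=E(Y)\setminus E(B)$.

*Step 1: separating variables from denominators.* For $T'\subseteq T\subseteq S$, let $C(T,T')$ be the Koszul complex of the $f_e$, $e\in E(B\cup T)\setminus E(B)$, over the ring $R(B)[x_T][1/g_{B\cup T'}]$. For $T'=T$, these equations cut out a subscheme of the expected codimension in a regular scheme, by Proposition 2.6. So $C(T,T)$ resolves $R(B\cup T)$.

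Give a vertex of $S$ the state $0$ if it is outside $T$, the state $1$ if it is in $T\setminus T'$, and the state $2$ if it is in $T'$. The complexes $C(T,T')$ form a commutative diagram indexed by $\{0<1<2\}^S$, and our cube goes from $0$ to $2$ in each direction. For composable chain maps, the sequence
$$H^i(\operatorname{cone}\phi)\to H^i(\operatorname{cone}\psi\phi)\to H^i(\operatorname{cone}\psi)$$
is exact. Apply this in one direction at a time. It then suffices to treat, for each partition $S=S_1\sqcup S_2$, the cube which goes from $0$ to $1$ on $S_1$ and from $1$ to $2$ on $S_2$. This is the cube
$$(J_1,J_2)\mapsto C(J_1\cup S_2,J_2),\qquad J_1\subseteq S_1,\quad J_2\subseteq S_2.$$

*Step 2: passing to leading forms.* Over $R(B)[x_{S_2}][1/g_{B\cup J_2}]$, the complex $C(S,J_2)$ has a basis of pairs $(m,Z)$. Here $m$ is a monomial in $x_{S_1}$, and $Z\subseteq E_S$ indexes a Koszul generator. Give this pair the multidegree
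$$(\deg_v m+\deg_Z v)_{v\in S_1},$$
where $\deg_Zv$ counts the edges of $Z$ at $v$.

The subcomplex $C(J_1\cup S_2,J_2)$ is spanned by the pairs whose multidegree is supported in $J_1$. Along the directions of $S_1$, each pair therefore contributes an exact cube, unless all its multidegree entries are positive. So the total complex in these directions is quasi-isomorphic, naturally in $J_2$, to the quotient $Q(J_2)$ of $C(S,J_2)$ by the span of the pairs with a zero entry.

Filter $\operatorname{Tot}Q$ by the sum of the multidegree entries. This filtration is exhaustive and bounded below. In the associated graded complex, $f_{uv}$ is replaced by
$$\tilde f_{uv}=\begin{cases}x_u\cdot x_v&\text{if }uv\text{ meets }S_1,\\ f_{uv}&\text{otherwise.}\end{cases}$$
The resulting differential preserves multidegrees. With $P=R(B)[x_S]$, the associated graded complex is thus a direct summand of
$$D=\operatorname{Kos}\big((\tilde f_e)_{e\in E_S};P\big)\otimes_P\operatorname{Tot}\big(J_2\mapsto P[1/g_{B\cup J_2}]\big).$$
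It remains to verify the hypothesis of Lemma 2.8 for $D$.

*Step 3: the fiber at a point.* Let $H^{-j}(D\otimes\kappa(\mathfrak p))\neq0$, and let $z$ be the image of $x_Y$ in $\kappa(\mathfrak p)$. All $\tilde f_e$ vanish at $z$, since otherwise the Koszul factor is acyclic.

The second factor becomes the complex of Lemma 2.9 for the sets $\tau\cap S_2$, where $\tau$ runs over the minimal tuples in $B\cup S_2$ with $g_\tau(z)=0$. By the Künneth formula and that lemma, there are such tuples $\tau_1,\dots,\tau_i$ with
$$j\le|E_S|+i,\tag{2}$$
and vertices $v_t\in\tau_t\cap S_2$ lying in no earlier tuple.

Suppose that $i_1$ of these tuples are linearly independent at $z$, and that $i_2=i-i_1$ are dependent. The latter are minimally dependent, because $g_\tau$ vanishes on every dependent tuple.

*Step 4: counting dimensions.* Each independent $\tau_t$ imposes a nontrivial linear equation over $\mathbb F(z)$ on its own set of indeterminates $c_{\tau_t,I}$. Computing the transcendence degree of $\mathbb F(c,z)$ in two ways gives
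$$\operatorname{trdeg}_KK(z)\le\operatorname{trdeg}_{\mathbb F}\mathbb F(z)-i_1.\tag{3}$$

Order $Y$ with $B$ first and $v_1,\dots,v_i$ last. Call $v\in S$ *degenerate* if $z_v$ lies in the span of at most $r-k(v)-1$ earlier vectors from its own side. If $\tau_t$ is dependent, then $v_t$ is degenerate, as it is the last vertex of $\tau_t$. So at least $i_2$ vertices are degenerate.

For $v\in S$, let $d_v^-$ and $d_v^+$ count its earlier and later neighbors in $Y$. Then $d_v^-+d_v^+\le k(v)$. Let $\lambda_v$ be the transcendence degree of $z_v$ over the field generated over $\mathbb F$ by the earlier vectors. If $v$ is degenerate, then
$$\lambda_v\le r-k(v)-1\le r-d_v^--d_v^+-1.$$

If $v$ is not degenerate, let $n_v$ count its earlier degenerate neighbors. The other earlier neighbors have independent vectors. Indeed, the last vertex $u$ of a minimal dependency among them would lie in the span of at most $k(v)-1=r-k(u)-1$ earlier vectors. As $u$ is not degenerate, it would lie in $B$. The whole dependency would then lie in $B$, contradicting $g_B(z)\ne0$. The equations at $v$ therefore give
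$$\lambda_v\le r-d_v^-+n_v.$$

We have $\sum_{v\in S}d_v^-=|E_S|$. Moreover, the sum of the $n_v$ is at most the sum of $d_u^+$ over the degenerate vertices $u$. Since $z_B$ is a point of $U_B$, summing yields
$$\operatorname{trdeg}_{\mathbb F}\mathbb F(z)\le\dim U_B+r|S|-|E_S|-i_2=\dim P-|E_S|-i_2.\tag{4}$$
By (2), (3) and (4),
$$\operatorname{ht}\mathfrak p=\dim P-\operatorname{trdeg}_KK(z)\ge|E_S|+i\ge j.\qquad\square$$

### 2.3. Gluing Local Completions - a Combinatorial Problem

We now give a condition on the mask under which the rings $R(Y)$ fit together.

**Definition 2.11.** Let $0<\gamma\le1$. The mask is *$(s,\gamma)$-sparse* if $|\ell(Y)|\ge\gamma|Y|$ whenever $|Y|\le s$.

In such a mask, let $|X|\le\gamma s/2$. A *hull* of $X$ is a set $Z\supseteq X$ with $|Z|\le s$ and $\ell(Z)\subseteq X$. We denote the union of all hulls by $\overline X$, and call $X$ *closed* if $\overline X=X$.

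For the rest of this section, the mask is $(s,\gamma)$-sparse and
$$w=\gamma^2s/2.$$
Closed sets have at most $\gamma s/2$ elements by definition, and they are peelable.

**Lemma 2.12.**

(i) *If $|X|\le w$, or if $X$ lies in a closed set, then $\overline X$ is the smallest closed set containing $X$.*

(ii) *If $Y$ is closed and $S'\subseteq\ell(Y)$, then $Y\setminus S'$ is closed.*

(iii) *If $X\subsetneq Y$ are closed, then $\ell(Y)\not\subseteq X$.*

*Proof.* Every hull of $X$ has at most $|X|/\gamma\le s/2$ elements. By (1), $\ell(Z\cup Z')\subseteq\ell(Z)\cup\ell(Z')$. So for $X\subseteq X'$ of size at most $\gamma s/2$, the union of a hull of $X$ and a hull of $X'$ is a hull of $X'$. Hence $\overline X$ is itself a hull, and $\overline X\subseteq\overline{X'}$.

(i) In both cases, $|\overline X|\le\gamma s/2$. A hull $Z$ of $\overline X$ satisfies $\ell(Z)\subseteq\ell(\overline X)\subseteq X$ by (1), so it is a hull of $X$. Thus $\overline X$ is closed. Minimality follows from monotonicity.

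(ii) The set $Z=\overline{Y\setminus S'}$ lies in $Y$. A vertex of $Z\cap S'$ would be light in $Z$ by (1), which the definition of a hull forbids.

(iii) Otherwise $Y$ would be a hull of $X$. □

For each closed $Y$, choose a $K$-linear complement $N(Y)\subseteq R(Y)$ to the sum of the images of the rings $R(Y-v)$, $v\in\ell(Y)$. The following is an algebraic analogue of the decomposition of (Efron & Stein, 1981).

**Proposition 2.13.** *For every closed $Y$, the natural map*
$$\bigoplus_{X\subseteq Y\text{ closed}}N(X)\longrightarrow R(Y)$$
*is bijective.*

*Proof.* We use induction on $|Y|$. Surjectivity follows from Lemma 2.12 (ii).

Suppose that $\sum_X\nu_X=0$ with $\nu_X\in N(X)$. By Lemma 2.12 (iii), we can assign to each $X\ne Y$ a vertex $v\in\ell(Y)\setminus X$. Let $h_v\in R(Y-v)$ be the sum of the $\nu_X$ assigned to $v$. The choice of $N(Y)$ gives $\nu_Y=0$ and $\sum_vh_v=0$. By Theorem 2.10,
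$$h_v=\sum_{v'\ne v}h_{vv'}\qquad\text{with }h_{vv'}=-h_{v'v}\in R(Y-v-v').$$
By induction, the rings $R(Y-v)$ and $R(Y-v-v')$ decompose, and they do so compatibly. Take the $N(X)$-component of each equation and sum over $v$. The left side gives $\nu_X$, and the right side cancels in pairs. □

This yields our main result.

**Theorem 2.14.** *On an $(s,\gamma)$-sparse mask, every successful derivation from the factor system has width greater than $w=\gamma^2s/2$. Every successful derivation from the minor system has degree greater than $w/2$.*

*Both statements remain true if, for each set $X$ of at most $w$ vertices, we add as axioms all polynomials in the variables of $X$ which vanish on $U_X$. In the minor system, $M_{uv}$ is read here as $x_u\cdot x_v$.*

*Proof.* Let $\mathcal N=\bigoplus_{X\text{ closed}}N(X)$. Proposition 2.13 identifies each $R(Y)$, for $Y$ closed, with a subspace of $\mathcal N$, compatibly with the natural maps.

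For a monomial $m$ with vertex set $X$, where $|X|\le w$, let $\rho(m)\in\mathcal N$ be its class in $R(\overline X)$. By Lemma 2.12 (i), this is also its class in $R(Y)$ for every closed $Y\supseteq X$. Extend $\rho$ linearly. Then $\rho$ annihilates every axiom of width at most $w$, including the added ones, since $U_{\overline X}$ maps into $U_X$.

Let $y$ be a variable of a vertex $t$. We define a linear map $\mu_y:\mathcal N\to\mathcal N$ on each summand $N(X)$. If $X+t$ lies in a closed set, $\mu_y$ is multiplication by $y$ in $R(\overline{X+t})$. Otherwise it is zero. For every closed $Y$ containing $t$, the restriction of $\mu_y$ to $R(Y)$ is then multiplication by $y$. Consequently,
$$\rho(ym)=\mu_y(\rho(m))$$
whenever $ym$ has width at most $w$. By induction, $\rho$ annihilates every line of a derivation of width at most $w$.

On the other hand, $\rho(1)\ne0$. If a line is $\varphi(x_u\cdot x_v)$ with $\varphi$ nonconstant, then $w\ge2$, and its image is its class in $R(\overline{\{u,v\}})$. For unobserved $uv$, this class is nonzero by Proposition 2.6. So the derivation is not successful.

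For the minor system, substitute $x_u\cdot x_v$ for $M_{uv}$. The minors become zero. Multiplication by $M_{uv}$ becomes a sum of products with two variables each. A derivation of degree $d$ thus becomes one of width at most $2d$. □

The added axioms include every polynomial relation valid for all completions of a small submatrix. In particular, the bound holds even if the circuit polynomials of all such submatrices are supplied for free.

A random restriction, as is standard in proof complexity, turns width into size.

**Corollary 2.15.** *On the same mask, every successful derivation from the factor system of rank $r+2$ has size at least $\exp(w/(r+2))$.*

*Proof.* Choose $\xi,\eta\in\mathbb F^{r+2}$ with no zero coordinates and $\xi\cdot\eta=0$. The dot product pairs $\eta^\perp/\langle\xi\rangle$ perfectly with $\xi^\perp/\langle\eta\rangle$. So there are linear maps $\phi:\mathbb F^r\to\eta^\perp$ and $\psi:\mathbb F^r\to\xi^\perp$ with $\phi(x)\cdot\psi(x')=x\cdot x'$.

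For each vertex, choose an index $i\in\{1,\dots,r+2\}$ uniformly and independently. Replace the vector of a row $u$, respectively a column $v$, by
$$\phi(x_u)-\frac{\phi(x_u)_i}{\xi_i}\,\xi,\qquad\text{respectively}\qquad\psi(x_v)-\frac{\psi(x_v)_i}{\eta_i}\,\eta.$$
Each row-column product becomes $x_u\cdot x_v$, and the chosen variable of each vertex becomes zero. A monomial of width greater than $w$ survives with probability at most $\exp(-w/(r+2))$. If the size were smaller than claimed, some choice would kill all such monomials.

Every other variable becomes a nonzero linear form in the variables of the same vertex. Each multiplication step can therefore be simulated within the vertex sets of the surviving monomials. We obtain a successful derivation in rank $r$ of width at most $w$, contradicting Theorem 2.14. □

### 2.4. An Elimination Algorithm

The example in the introduction suggests running Gaussian elimination before $r$-closure. Recovering a subspace from its projections to sets of $r+1$ coordinates was studied by (Pimentel-Alarcón et al., 2015). Here $\mathbb F$ is again arbitrary.

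---

**Algorithm 1** Completion by block elimination.

*Input:* The observed entries of a rank $r$ matrix $A$ whose $r$-minors are all nonzero.

*Output:* All entries found.

1. For each set $I$ of $r+1$ rows with $r$ common observed columns, compute a nonzero vector $y^I$, supported on $I$, which annihilates this block.
2. For each column $v$, solve the equations $\sum_u y^I_uM_{uv}=0$ together with the observed entries of $v$. Record every entry they determine.
3. While some $(r+1)$-minor has exactly one unknown entry, solve for that entry.

---

**Proposition 2.16.** *On an $(n\times n)$-matrix, Algorithm 1 uses $n^{O(r)}$ field operations. It is a derivation of degree at most $r+1$ from the minor system.*

*Proof.* There are $n^{O(r)}$ blocks and minors. Substituting known values into a minor amounts to subtracting multiples of derived linear polynomials, within degree $r+1$. The minor formed by an observed block and a further column $v$ becomes a nonzero multiple of $\sum_uy^I_uM_{uv}$. For a column of the block itself, this equation follows linearly from the observed entries. Step 2 takes linear combinations. In step 3, the unknown entry has a nonzero $r$-minor as its coefficient. □

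## 3. Random Masks

We now compare the lower bound with the algorithm. Each position of an $(n\times n)$-matrix is observed independently with probability $p$. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 3.1.** *Let $r\ge3$. With high probability, the following hold for all fields, all nonzero data, and all successful derivations from either system.*

(i) *If $r$ is fixed and $p\le n^{-\alpha}$ for a fixed $\alpha\in(\theta_r,1)$, the degree is at least $n^\delta$, for any fixed*
$$\delta<\frac{\alpha-\theta_r}{1-\theta_r}.$$

(ii) *If $r$ is fixed and $np\le\log^Cn$, the degree is at least $n/\log^{C'}n$, where $C'$ depends only on $r$ and $C$.*

(iii) *If $r\ge\log n$ and $np\ge r$, the degree is $\Omega(r/p)$.*

*For fixed $r\ge5$, the size in the factor system is at least $\exp(n^\delta)$ in case (i), with $\theta_{r-2}$ in place of $\theta_r$. In case (ii), it is at least $\exp(n/\log^{C'}n)$.*

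*Proof.* Take $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$, and note that $\theta_r<1$. Let $0<\gamma<1-\theta_r$ and $\beta=(1-\gamma)/\theta_r>1$. Assuming $np\ge\beta$, put
$$s=\frac\beta p\left(\frac{\beta}{4\mathrm e\,np}\right)^{1/(\beta-1)}.$$

A set $Y$ has at most $|E(Y)|/(a+1)$ rows and $|E(Y)|/(b+1)$ columns which are not light. So a set of size $t\le s$ which violates sparsity spans at least $\beta t$ edges, out of at most $t^2/4$ possible ones. Since $tp/\beta\le1$, such a set exists with probability at most
$$\left(\frac{2\mathrm en}t\right)^t\left(\frac{tp}\beta\right)^{\beta t}=\left(\frac12\Big(\frac ts\Big)^{\beta-1}\right)^t.$$
Splitting at $t=\sqrt s$, the sum over $1\le t\le s$ is at most $s^{-(\beta-1)/2}+2^{1-\sqrt s}$. The mask is therefore $(s,\gamma)$-sparse with high probability, provided that $s\to\infty$ and $\beta$ stays bounded away from $1$.

Deleting edges preserves sparsity, so in (i) and (ii) we may take $p$ equal to its upper bound. In (i), $s$ has order $n^{\alpha-(1-\alpha)/(\beta-1)}$, and this exponent tends to $(\alpha-\theta_r)/(1-\theta_r)$ as $\gamma\to0$. In (ii), any fixed $\gamma$ gives $s=n/\operatorname{polylog}n$. In (iii), take $\gamma=1/2$. Then $r/8<\beta\le(r+2)/8$, so $s=\Omega(r/p)$.

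Theorem 2.14 now gives the degree bounds. The size bounds follow by applying the same estimates in rank $r-2$ and using Corollary 2.15. □

**Theorem 3.2.** *Fix $r\ge2$, and let $A$ be a rank $r$ matrix over any field whose $r$-minors are all nonzero. If $p\ge n^{-2/(r+1)}\log n$, then Algorithm 1 recovers $A$ with high probability.*

*Proof.* More entries can only help, so let $p=n^{-2/(r+1)}\log n$. For every set $I$ of $r+1$ rows, let $y^I$ be the linear dependency among these rows of $A$. It is unique up to scaling, has support $I$, and agrees with the vector of step 1 when that is computed. Let $W$ be the span of the computed vectors.

We first show that, with high probability, $W$ contains $y^I$ for at least half of all $I$. At most $n^{(r+1)n}$ subspaces are spanned by vectors $y^I$. Fix one, $W_0$, which misses more than half of them, and count the observed $((r+1)\times r)$-blocks whose row set $I$ has $y^I\notin W_0$. If $W=W_0$, this count is zero.

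Its mean $\mu$ has order $n^{2r+1}p^{r(r+1)}$. Janson's inequality (Janson et al., 2000, Theorem 2.18) bounds the probability of a zero count by $\exp(-\mu^2/\Delta)$. Here $\Delta$ is the expected number of ordered pairs of counted blocks sharing an entry, including equal pairs. Sorting pairs by their $i$ common rows and $j$ common columns gives
$$\frac\Delta{\mu^2}=O\left(\sum_{i=1}^{r+1}\sum_{j=1}^r\frac1{n^{i+j}p^{ij}}\right).$$
The function $i+j-2ij/(r+1)$ is affine in each variable. It equals $1$ at $(r+1,r)$ and exceeds $1$ at the other three corners. Every denominator is therefore at least $n\log^2n$ for large $n$. So $W=W_0$ has probability $\exp(-\Omega(n\log^2n))$, and a union bound proves the claim.

Next, let $Z$ be a set of $t$ vertices, with $t_1\le n/2$ rows and $t_2$ columns. There are
$$t_1(n-t_2)+t_2(n-t_1)\ge nt/6$$
positions with exactly one end in $Z$. By the Chernoff bound, fewer than $npt/12$ of them are observed with probability at most $\exp(-npt/48)$. There are at most $(2n)^t$ such sets. So, with high probability, at least $np|Z|/12$ edges leave every set $Z$ with at most $n/2$ rows.

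Assume both events. By averaging, there is a set $I_0$ of $r$ rows such that $y^{I_0+u}\in W$ for at least half of the other rows $u$. These rows and $I_0$ form a set $\mathcal R$ of size at least $n/2$. On $\mathcal R$, a vector orthogonal to $W$ is determined by its entries in $I_0$, so it agrees there with a vector in the column space of $A$. It is thus determined on $\mathcal R$ by any $r$ of its entries in $\mathcal R$. Hence step 2 completes, on $\mathcal R$, every column with $r$ neighbors in $\mathcal R$.

After step 3, let $\mathcal C$ be the set of columns known on all of $\mathcal R$, and let $\mathcal R'\supseteq\mathcal R$ be the set of rows known on all of $\mathcal C$. We have $|\mathcal C|\ge r$. Otherwise $\mathcal R$ would meet fewer than $2rn$ edges, although each row meets at least $np/12$.

Since step 3 has stopped, each vertex outside $\mathcal R'\cup\mathcal C$ has fewer than $r$ neighbors inside. So at most $r|Z|$ edges leave the complement $Z$ of this set. As $Z$ has at most $n/2$ rows and $np/12>r$, it is empty. □

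The two theorems give the following exponents of $n$ for the number of entries needed in bounded degree.

| Rank | Lower bound $2-\theta_r$ | Upper bound $2-\frac2{r+1}$ |
|---|---|---|
| 3 | $7/6$ | $3/2$ |
| 4 | $4/3$ | $8/5$ |
| 10 | $5/3$ | $20/11$ |
| 50 | $25/13$ | $100/51$ |

For identifiability, and for nuclear norm minimization on incoherent matrices, the exponent is $1$ in every fixed rank.

## 4. Conclusion

We have shown that algebraic completion in bounded degree needs $n^{2-\Theta(1/r)}$ random entries, over any field and for every fixed rank $r\ge3$. The advantage over convex methods which (Király & Tomioka, 2012) observed on small matrices therefore cannot persist for large incoherent ones. Adding relations from small submatrices does not restore it, and neither does a Gröbner basis computation of moderate degree.

The lower bounds concern derivations. They do not apply to algorithms which use norms or inequalities, or which exploit the small size of a finite field. Two questions remain open: whether a comparable bound holds in rank two, and where the exact exponent lies between $2-\theta_r$ and $2-2/(r+1)$. We conjecture that Algorithm 1 attains the exact exponent.
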